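# The Computational Price of Optimal Learning with Stochastic Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who runs a limited number of success/failure experiments on finitely many alternatives and then recommends one of them. The success probabilities follow a $d$-dimensional logistic or probit model with a Gaussian prior. We ask how many more experiments a polynomial-time policy needs in order to do as well as the Bayes-optimal policy. For every $N$, we give a randomized policy whose expected opportunity cost is at most $1+\varepsilon$ times that of the best adaptive $N$-experiment policy, plus $\delta$. It runs in time polynomial in the input size, $N$, $1/\varepsilon$ and $1/\delta$. It uses $\tilde O(dN/\varepsilon^3)$ experiments, where the hidden factor is polylogarithmic in $d$, $N$, $1/\varepsilon$, $1/\delta$ and the scale of the prior. We then show that the exponent of $d$ is optimal in the worst case. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for no $c>0$ can a polynomial-time policy with $d^{1-c}N$ experiments always come within a constant factor of the optimum plus an additive $0.99$. This holds even when the prior has identity covariance and a known, nonzero mean.

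## 1 Introduction

Many costly experiments report a single bit:

- A laboratory picks a recipe and learns whether the synthesis worked.
- A clinic picks a treatment plan and learns whether the patient recovered.

Wang, Wang and Powell [1] modeled such problems by placing a Gaussian prior on the weights of a linear classifier. The learner spends a budget on experiments and is judged by the success probability of a final recommendation. The optimal policy solves a dynamic program over posterior distributions, so they proposed the myopic knowledge gradient (KG) policy [2] in its place. Their guarantees concern the estimation error and the limit of an infinite budget. They leave open the question that motivates the model: at a finite budget, how close can a computable policy come to the optimal one?

We measure closeness in experiments. The *overhead* of a policy is the factor by which its budget must exceed $N$ before it nearly matches the best policy with budget $N$.

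The finite-time analysis of KG in [5] assumes that the value of information is submodular. This can fail, because one observation may be worthless while many are valuable [3]. Binary outcomes are known to make KG stall for this reason [4].

There is also a literature on pure exploration in logistic bandits [6, 7]. Liu et al. [7] obtain the minimax leading term of the simple regret. Their lower-order term is polynomial in the inverse of the smallest slope of the link, which can be exponential in the size of the logits. For unstructured Bernoulli arms, Komiyama et al. [8] determine the Bayesian simple regret up to a constant as the budget grows. These results do not compare a policy with the optimal one for a given instance and budget.

Such comparisons are made in active learning. Golovin et al. [9] and Chen et al. [10] treat finite hypothesis classes, with guarantees that depend on the noise model. The closest result is that of Zhou, Price and Nguyen [11] for active logistic regression. They learn the whole prediction function with $\tilde O(d^2\,\mathrm{poly}(m))$ labels, where $m$ is the optimal label complexity. On the negative side, optimizing the value of information is hard in discrete graphical models [12], and sparse regression is hard to approximate [13]. Neither result applies to our model. Here the prior is Gaussian, every posterior is log-concave, and every alternative that can be recommended can also be tested.

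Our contributions are the following, for both the logistic and the probit link.

1. We give a polynomial-time policy with overhead $\tilde O(d/\varepsilon^3)$ for every Gaussian prior and every finite set of alternatives (Theorem 4.3). Its opportunity cost is within a factor $1+\varepsilon$ of the optimum, up to an additive $\delta$ that enters the budget only logarithmically. The budget does not depend on the number of alternatives or on the smallest slope of the link.
2. We show that overhead $d^{1-c}$ is NP-hard under randomized reductions, for every $c>0$ (Theorem 5.1 and Corollary 5.2). It is hard even to distinguish problems in which $d^{c}$ experiments find an almost sure success from problems in which $d^{1-c}$ experiments end in an almost sure failure.

To our knowledge, neither a competitive policy nor a hardness result was known for this model.

Several ingredients are borrowed. Alternating between informative queries and a short certificate for the expected answers goes back to the specifying sets of Hegedűs [14]. Comparing the largest available information with the optimal number of queries is central to [11]. The reduction adapts the Fiat–Shamir transformation [16] and hash chaining [17], with the Gaussian weight vector serving as the random oracle.

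Section 2 states the model and Section 3 collects background. Section 4 presents the policy and Section 5 the hardness result. The longer proofs of lemmas are in the appendices.

## 2 Problem formulation

Let $\mathcal X\subset\mathbb R^d$ be a set of $M$ alternatives, and let $w\sim\mathcal N(m,\Sigma)$ with $\Sigma\succ0$. Measuring $x\in\mathcal X$ returns $y\in\{-1,+1\}$ with probability $\sigma(y\,w^Tx)$, independently of other outcomes given $w$. We call $w^Tx$ the *logit* of $x$. The link $\sigma$ is the logistic function or the normal distribution function $\Phi$. In both cases $f=\log\sigma$ is increasing and

$$\sigma(-u)=1-\sigma(u),\qquad -1\le f''\le0,\qquad f'(0)\ge\tfrac12. \tag{1}$$

Posteriors are always exact. By (1) they are log-concave. The scale of the prior is $B=\max_x(x^T\Sigma x)^{1/2}$, which we assume is positive.

A policy with budget $N\ge1$ makes at most $N$ measurements, adaptively and possibly at random, and then recommends some $a\in\mathcal X$. Its loss is

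$$\ell(w,a)=\max_{x\in\mathcal X}\sigma(w^Tx)-\sigma(w^Ta)\in[0,1],$$

and its opportunity cost is $\mathrm{OC}=\mathbb E\,\ell(w,a)$. Let $\mathrm{OC}^*_N$ be the smallest opportunity cost attainable with budget $N$. Let $V_N^*$ be the largest attainable value of $\mathbb E\,\sigma(w^Ta)$, which is the objective of [1]. Then

$$\mathrm{OC}_N^*=\mathbb E\max_x\sigma(w^Tx)-V_N^*.$$

Both optima are attained by a deterministic policy, since there are finitely many decision trees.

For computational statements, $\mathcal X$, $m$ and $\Sigma$ are given as lists of rational numbers. A policy is *polynomial-time* if its total running time is polynomial in the length of this input and in $N$. Logarithms are natural.

## 3 Background: value of information and information gain

### 3.1 The knowledge gradient

The KG value of $x$ is the expected increase in $\max_a\mathbb E[\sigma(w^Ta)\mid\text{data}]$ from one measurement of $x$. The KG policy maximizes it and breaks ties uniformly at random. The following instance of the stalling described in [3, 4] shows that its overhead is not bounded by any function of $d$.

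**Example 3.1.** Take the logistic link, independent weights $w_1\sim\mathcal N(-3,1)$ and $w_2\sim\mathcal N(-M,1)$, and

$$\mathcal X=\{0,e_1\}\cup\{(1+i/M)e_2:1\le i\le M-2\}.$$

Measuring $ce_j$ multiplies the density of $w_j$ by $e^{cw_j}$ times a decreasing function. So the posterior of $w_j$ lies stochastically below the prior shifted by the sum of the measured coefficients $c$.

Consider the first $M/4$ steps, with $M$ large. Until $e_1$ has been measured, no single outcome can displace the alternative $0$, and all KG values vanish. With probability at least $3/4$, KG therefore never measures $e_1$. Its opportunity cost is at least $3c_0/4$, where $c_0=\mathbb E(\sigma(w_1)-\frac12)_+>0$. A constant number of measurements of $e_1$ achieves opportunity cost at most $c_0/4$.

### 3.2 Information gain

Let $\mathrm{Ent}$ be the binary entropy. The information gain [18] of $x$ under a belief $\nu$ is the mutual information between $w$ and the outcome:

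$$I_\nu(x)=\mathrm{Ent}\big(\mathbb E_\nu\sigma(w^Tx)\big)-\mathbb E_\nu\,\mathrm{Ent}\big(\sigma(w^Tx)\big).$$

The total gain is limited by the dimension. The next lemma is a standard rate-distortion bound, in the spirit of [19]. It is proved in Appendix A.

**Lemma 3.2.** *Start from any posterior and follow any policy that makes at most $T$ further measurements $x^t$, at posteriors $\nu^t$. Then*

$$\mathbb E\sum_t I_{\nu^t}(x^t)\le J:=\frac d2\log(1+TB^2)+\frac12.$$

### 3.3 Results that we use

- **(F1)** [20] If a real random variable $Z$ has a log-concave law and $\mathbb P(|Z|\le s)\ge3/4$, then $\mathbb P(|Z|>ts)\le3^{-(t+1)/2}$ for $t\ge1$.
- **(F2)** [21] A probability density proportional to $\mathcal N(m,\Sigma)$ times a log-concave function has covariance at most $\Sigma$.
- **(F3)** [22] Suppose $I\preceq\nabla^2\Psi\preceq RI$ on $\mathbb R^d$ and $\|\nabla\Psi(0)\|_2\le R$. The density proportional to $e^{-\Psi}$ can be sampled to total variation error $\xi$ with $\mathrm{poly}(d,\log R,1/\xi)$ operations and evaluations of $\Psi$.
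- **(F4)** [23, Theorem 5.6] If $G$ is a standard Gaussian vector and $\psi$ is $\lambda$-Lipschitz, then $\mathbb P(|\psi(G)-\mathbb E\psi(G)|>s)\le2e^{-s^2/(2\lambda^2)}$.
- **(F5)** [24, Theorem 9.2] Let $Q$ be a $d_0\times D$ matrix with independent entries uniform on $\{\pm d_0^{-1/2}\}$. There is an absolute constant $C$ such that, if $d_0\ge C\rho^{-2}(s\log(eD/s)+\log(2/\xi))$, then with probability at least $1-\xi$ every vector $v$ with at most $s$ nonzero entries satisfies

$$(1-\rho)\|v\|_2^2\le\|Qv\|_2^2\le(1+\rho)\|v\|_2^2. \tag{2}$$

## 4 A policy with nearly linear overhead

Fix $N$, $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12)$. Set

$$L=\Big\lceil\log\frac{20dN(1+B)}{\varepsilon\delta}\Big\rceil,\quad \alpha=\frac\varepsilon{10},\quad \beta=\frac{\alpha}{NL},\quad \gamma=\frac{\beta\alpha^2}{(160L^2)^2},\quad K=\Big\lceil\frac{2L}\alpha\Big\rceil.$$

The budget is $T=\lceil C\varepsilon^{-3}dNL^7\rceil$. Since $\log(1+TB^2)=O(L+\log C)$, we can fix the absolute constant $C$ so that

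$$T>KNL+L\lceil3eJ/\gamma\rceil. \tag{3}$$

### 4.1 Certificates

A *prediction* is a pair $(x,y)$ of an alternative and an outcome. Its *surprise probability* under $\nu$ is $\mathbb E_\nu\sigma(-y\,w^Tx)$. For a multiset $S$ of predictions, define

$$F_\nu(a,S)=\mathbb E_\nu\Big[\ell(w,a)\prod_{(x,y)\in S}\sigma(y\,w^Tx)\Big].$$

This is the expected loss of recommending $a$, counted only on the event that testing $S$ confirms every prediction.

The next lemma is the main step. Once no measurement is informative, any adaptive policy can be replaced by one fixed recommendation and a list of nearly certain predictions. The proof is in Appendix B.

**Lemma 4.1.** *Let $\nu$ be log-concave with $I_\nu(x)\le\gamma$ for all $x$. Let $r(w)$ be the expected loss given $w$ of a deterministic policy with budget $N$. Then there are $a\in\mathcal X$ and a multiset $S$ of at most $N$ predictions, each with surprise probability at most $\beta$, such that*

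$$F_\nu(a,S)\le e^\alpha\,\mathbb E_\nu r(w)+(N+2)e^{-L}.$$

Log-concavity is what makes the error term exponentially small in $L$. Under the hypothesis, each alternative either has a nearly certain outcome or has a logit that is known accurately far into the tails of $\nu$. Alternatives of the second kind are useless even against unlikely values of $w$.

A certificate can be found by the greedy method of [15].

**Lemma 4.2.** *Fix a distribution $\nu$, an alternative $a$ and a set $\mathcal S$ of predictions. Start from $S_a=\emptyset$ and, $NL$ times, add an element of $\mathcal S$ that minimizes $F_\nu(a,S_a)$, allowing repetitions. (If $\mathcal S$ is empty, $S_a$ stays empty.) Then $F_\nu(a,S_a)\le F_\nu(a,S)+e^{-L}$ for every multiset $S$ of at most $N$ elements of $\mathcal S$.*

*Proof.* Write $F=F_\nu(a,\cdot)$ and let $S'$ be the current multiset. Since $1-\prod p_i\le\sum(1-p_i)$ for $p_i\in[0,1]$,

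$$F(S')-F(S)\le F(S')-F(S'+S)\le\sum_{s\in S}\big(F(S')-F(S'+s)\big).$$

So each step shrinks a positive gap $F(S')-F(S)$ by a factor $1-1/N$ or better. The initial gap is at most $1$. ∎

### 4.2 The policy and its guarantee

After each measurement, the policy draws fresh samples from the posterior $\nu$. We write $\hat\nu$ for their empirical distribution.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. *Explore.* While $\max_xI_{\hat\nu}(x)>2\gamma/3$, measure a maximizer.
> 2. *Plan.* Let $\mathcal S$ be the set of predictions whose surprise probability under $\hat\nu$ is at most $3\beta/2$. For every $a$, build $S_a$ as in Lemma 4.2 using $\hat\nu$. Let $(a_k,S_k)$ minimize $F_{\hat\nu}(a,S_a)$.
> 3. *Confirm.* Measure the alternative of each prediction in $S_k$.
>
> Stop after round $K$ or after $T$ measurements, whichever comes first. Recommend a minimizer of $\mathbb E_{\hat\nu}\ell(w,a)$.

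**Theorem 4.3.** *For the logistic or probit link, every Gaussian prior and every finite $\mathcal X$, Algorithm 1 makes at most $T=O(\varepsilon^{-3}dNL^7)$ measurements and satisfies*

$$\mathrm{OC}\le(1+\varepsilon)\,\mathrm{OC}_N^*+\delta.$$

*Its running time is polynomial in the input length, $N$, $1/\varepsilon$ and $1/\delta$.*

*Proof.* **Sampling.** Put $\xi=\min\{e^{-L},\gamma^2/100\}$. Call $\hat\nu$ *accurate* if it reproduces to within $\xi$ the $\nu$-expectations of $\sigma(\pm w^Tx)$, of $\mathrm{Ent}(\sigma(w^Tx))$, and of the integrand of $F(a,S)$, for all $x$, all $a$ and all $|S|\le NL$.

There are at most $3M+M(2M+1)^{NL}$ such functions, all with values in $[0,1]$. By Hoeffding's inequality, polynomially many samples per step make every $\hat\nu$ accurate except with probability $e^{-L}/2$. In whitened coordinates, (1) shows that the posterior satisfies (F3) with

$$R=1+TB^2+TB\big(1+\max_x|m^Tx|\big).$$

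So all samples can be drawn in polynomial time with total variation error $e^{-L}/2$.

We analyze the modified policy that samples exactly and replaces any inaccurate $\hat\nu$ by $\nu$. This changes OC by at most $e^{-L}$. Since $|\mathrm{Ent}(p)-\mathrm{Ent}(p')|\le2\sqrt{|p-p'|}$, accuracy gives $|I_{\hat\nu}-I_\nu|\le\gamma/3$. Surprise probabilities are estimated to within $\beta/2$.

**Length of exploration.** Every exploratory measurement has gain at least $\gamma/3$. By Lemma 3.2, from any history the expected number of further exploratory measurements is at most $3J/\gamma$. By Markov's inequality, at least $\lceil3eJ/\gamma\rceil$ more occur with conditional probability at most $1/e$. Applying this $L$ times and using (3), all $K$ rounds are completed except with probability $e^{-L}$.

**Surprises.** Each prediction in $S_k$ has surprise probability at most $2\beta$. Given the past, round $k$ therefore contains a surprise with probability at most $2\beta NL=2\alpha$. By the Chernoff bound, at least $4\alpha K$ rounds contain a surprise with probability at most $e^{-2\alpha K/3}\le e^{-L}$.

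**Confirmed rounds.** Let $r^*(w)$ be the expected loss given $w$ of an optimal deterministic policy with budget $N$ for the prior, so that $\mathbb Er^*(w)=\mathrm{OC}_N^*$. When round $k$ is planned, the posterior $\nu_k$ satisfies $I_{\nu_k}\le\gamma$, and $\mathcal S$ contains every prediction with surprise probability at most $\beta$. Lemmas 4.1 and 4.2, with two estimation errors, give

$$F_{\nu_k}(a_k,S_k)\le e^\alpha\,\mathbb E_{\nu_k}r^*+(N+5)e^{-L}.$$

Let $G_k$ be the event that round $k$ is completed without a surprise. By the tower property,

$$\mathbb E\big[\ell(w,a_k)\mathbf 1_{G_k}\big]\le e^\alpha\,\mathrm{OC}_N^*+(N+5)e^{-L}. \tag{4}$$

**The recommendation.** Consider the rule that recommends $a_k$ for a uniformly random $k$ among those for which $G_k$ occurs, and recommends arbitrarily if there is none. Except with probability $2e^{-L}$, at least $(1-4\alpha)K$ of these events occur. The loss of the rule, averaged over its choice of $k$, is then at most

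$$\frac{1}{(1-4\alpha)K}\sum_k\ell(w,a_k)\mathbf 1_{G_k}.$$

The Bayes recommendation is at least as good as this rule, and Algorithm 1 loses at most $2\xi$ against the Bayes recommendation. Using (4) and collecting the error terms,

$$\mathrm{OC}\le\frac{e^\alpha\,\mathrm{OC}_N^*+(N+5)e^{-L}}{1-4\alpha}+5e^{-L}\le(1+10\alpha)\,\mathrm{OC}_N^*+15Ne^{-L},$$

because $\alpha\le0.1$. The last term is at most $\delta$. ∎

The proof uses only that $\ell$ takes values in $[0,1]$ and can be evaluated efficiently. It therefore also applies to the probability of incorrect selection.

## 5 Hardness of sublinear overhead

An instance of Exact Cover of size $n$ consists of a set $E_0\subseteq\{1,\dots,n\}$ and subsets $E_1,\dots,E_n\subseteq E_0$, some possibly empty. The question is whether some of these subsets partition $E_0$. The problem is NP-complete [25]. In this section $n\to\infty$, and constants may depend on the parameter $\theta$ below.

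**Theorem 5.1.** *Fix the logistic or probit link and $\theta\in(0,1)$. There is a randomized polynomial-time map from Exact Cover instances to learning problems with prior $\mathcal N(m,I_d)$ and budgets $N\le d^\theta$ and $T\ge d^{1-\theta}$. The numbers $d$ and $M$ are polynomial in $n$, and every logit has prior mean and standard deviation $O(\log d)$. With probability $1-o(1)$ over the map:*

- *if an exact cover exists, then $V_N^*\ge1-o(1)$;*
- *if none exists, then $V_T^*\le o(1)$.*

**Corollary 5.2.** *Fix constants $c,c'\in(0,1)$ and $C,q\ge1$. Suppose that a randomized polynomial-time policy makes at most $d^{1-c}(N\log M)^q$ measurements and achieves $\mathrm{OC}\le C\,\mathrm{OC}_N^*+c'$ on all problems with $\Sigma=I_d$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Apply Theorem 5.1 with $\theta=c/(q+2)$. For large $n$ the policy makes at most $T$ measurements.

If a cover exists, then $\mathrm{OC}_N^*=o(1)$ and $\mathbb E\max_x\sigma(w^Tx)=1-o(1)$. So the recommendation succeeds with probability at least $1-c'-o(1)$. If no cover exists, it succeeds with probability $o(1)$.

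Draw $w$ from the prior, simulate the policy, and test its recommendation once, all to polynomially many bits of precision. A constant number of repetitions decides Exact Cover with bounded error. ∎

On these instances $B=O(\log d)$, so Algorithm 1 with constant $\varepsilon$ and $\delta$ has overhead $d\,\mathrm{polylog}\,d$. The two bounds therefore match in the exponent of $d$.

The reduction works as follows. The sign pattern of a block of Gaussian variables acts as a password, and tests that use a wrong password almost never succeed. In a first pass, the learner hashes a proposed cover by reading a chain of blocks, and obtains a random challenge. In a second pass, it unlocks a chain of keys that recomputes the hash and checks the cover against the challenge. The last key leads to a nearly certain success. A random projection fits all the blocks into slightly more than $T$ dimensions.

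### 5.1 The construction

**Parameters.** Fix an odd integer $k$ with $k\theta\ge55$, and set

$$N=n^{55},\qquad T=n^k,\qquad d=n^{k+1}+1,\qquad \eta=\frac1{100k}.$$

Then $N\le d^\theta$ and $T\ge d^{1-\theta}$ for large $n$. Let $\mu$ be a rational number within $\eta/4$ of $\sqrt{2/\pi}$, so that $\mu\ge0.79$. Let $r=\lceil C_1\log n\rceil$, where the constant $C_1\ge2$ is chosen in Appendix C.

Put $A=\lceil\log n\rceil$ for the logistic link and $A=\lceil\sqrt{\log n}\rceil$ for the probit link. In both cases, for large $n$,

$$\sigma(-tA)\le n^{-t/2}\quad(t\ge1),\qquad\quad \sigma'(u)\ge n^{-25}\quad(-7A\le u\le0). \tag{5}$$

**Fingerprints.** Let $\mathcal H=\{-1,+1\}^r$ and fix $h_0\in\mathcal H$. Take a prime $p$ between $2^r$ and $2^{r+1}$, and identify $\mathcal H$ with a subset of $\mathbb F_p$. For $b\in\{0,1\}^n$ define polynomials over $\mathbb F_p$ by

$$\varphi_i(\zeta)=\sum_{e\in E_i}\zeta^e,\qquad P_b=\sum_{i=1}^nb_i\varphi_i-\varphi_0.$$

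If $b$ selects an exact cover, then $P_b=0$. Otherwise $P_b\ne0$, because $p>n$, and $P_b$ has at most $n$ roots.

**Blocks.** A block is a random vector in $\mathbb R^r$. There are three kinds:

- *coins* $\mathsf c[i,h,b]$, for $1\le i\le n$, $h\in\mathcal H$ and $b\in\{0,1\}$;
- *keys* $\mathsf k[i,h,j,s]$, for $0\le i\le n$, $h,j\in\mathcal H$ and $s\in\mathbb F_p$;
- one *secret* $g^*$.

Together they have $D\le2^{4r}$ coordinates for large $n$. Write $w=(w_0,z)$ with $z\sim\mathcal N(0,I_{d-1})$. Define the vector of all block coordinates to be $Q^Tz$, where $Q$ is the $(d-1)\times D$ matrix of (F5).

We use (F5) with sparsity $(2T+3)r$ and $\rho=r^{-3}$, which requires only $O(Tr^8)$ rows. So (2) holds with probability $1-o(1)$, and we fix such a $Q$ from now on.

**Alternatives.** A *lock* is a pair $(g,h)$ of a block and a password $h\in\mathcal H$. Each of the following rules has at most two locks and one target block. All indices and passwords range over all their values.

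| Rule | Locks | Target |
|---|---|---|
| R1 | none | any coin |
| R2 | none | $\mathsf k[0,h_0,j,0]$ |
| R3 | $(\mathsf k[i-1,h,j,s],\omega)$ and $(\mathsf c[i,h,b],h')$ | $\mathsf k[i,h',j,s+b\varphi_i(j)]$ |
| R4 | $(\mathsf k[n,j,j,\varphi_0(j)],\omega)$ | $g^*$ |

For each rule with target $\tilde g$, each coordinate $l\le r$ and each sign, there is a *test* with logit

$$A\Big[-4+\frac1\eta\sum_{\text{locks }(g,h)}\Big(\frac{h^Tg}r-\mu\Big)\pm\frac{\tilde g_l}r\Big]. \tag{6}$$

For each $h\in\mathcal H$ there is also a *prize* with logit

$$\frac A\eta\Big(\frac{h^Tg^*}r-0.7\Big). \tag{7}$$

The set $\mathcal X$ consists of the tests and the prizes. Since $2^r$ is polynomial in $n$, it can be written down in polynomial time.

Each logit is a constant $c_x=O(\log n)$ plus a linear function of $z$ with norm $O(\log n)$. To produce the constant, let $w_0\sim\mathcal N(n^{k+1},1)$ and give $x$ the first feature $c_x/n^{k+1}$. Since $\sigma$ is 1-Lipschitz, replacing $w_0$ by its mean changes the law of $T+1$ adaptively chosen outcomes by $O(T\log n/n^{k+1})=o(1)$ in total variation. We may therefore take (6) and (7) as exact.

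### 5.2 Unrevealed blocks

Call $g\in\mathbb R^r$ *regular* if

$$\big|\|g\|_1/r-\mu\big|\le\eta/2\qquad\text{and}\qquad\|g\|_2^2\le1.05\,r.$$

Say that $h\in\mathcal H$ *fits* $g$ if $h^Tg\ge3r/4$.

Consider any procedure that reveals at most $2T+2$ blocks one at a time, choosing each from the values already revealed and from independent randomness. Call a stage *typical* if every unrevealed block has a conditional mean of norm at most $1$. Although the blocks are far from independent, such a procedure cannot exploit this. The next lemma is proved in Appendix C.

**Lemma 5.3.** *With probability $1-o(1)$, uniformly over procedures, all stages are typical. At a typical stage, let an unrevealed block $g$, a password $h$ and a regular vector $g'$ be chosen from the past. Then each of the following events has conditional probability at most $n^{-3k}$:*

1. *$g$ is not regular;*
2. *$h^Tg\ge r/2$;*
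3. *some password fits both $g$ and $g'$.*

### 5.3 Proof of Theorem 5.1 when a cover exists

To *read* the target $\tilde g$ of a rule, measure each of its $2r$ tests $n^{53}$ times. For each $l$, let $\hat h_l$ be the sign whose test had more successes, breaking ties arbitrarily. Call the reading *good* if $\hat h^T\tilde g\ge\|\tilde g\|_1-2$.

Suppose that the blocks in the rule are regular and that each password is a good reading of its block. Then each lock contributes between $-1$ and $1/2$ to the bracket in (6), and the target contributes between $-1$ and $1$. So the logits lie in $[-7A,-2A]$.

If $|\tilde g_l|\ge1/r$, then by (5) the two tests for coordinate $l$ differ in success probability by at least $2Ar^{-2}n^{-25}\ge n^{-26}$. By Hoeffding's inequality, $\hat h_l$ is the sign of $\tilde g_l$ except with probability $e^{-n/2}$. The remaining coordinates reduce $\hat h^T\tilde g$ by at most $2$ in total. So the reading is good except with probability $re^{-n/2}$.

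Let $b$ select an exact cover, and use the following policy.

1. For $i=1,\dots,n$, read $\mathsf c[i,h_{i-1},b_i]$ by R1 and call the result $h_i$. Put $j=h_n$.
2. Read $\mathsf k[0,h_0,j,0]$ by R2. For $i=1,\dots,n$, read $\mathsf k[i,h_i,j,\sum_{i'\le i}b_{i'}\varphi_{i'}(j)]$ by R3. The passwords are the reading of the previous key and $h_i$.
3. Since $h_n=j$ and $P_b=0$, the last key is $\mathsf k[n,j,j,\varphi_0(j)]$. Read $g^*$ by R4 and recommend the corresponding prize.

This takes $(2n+2)\cdot2r\cdot n^{53}\le N$ measurements.

Regard each block as revealed when its reading starts. All outcomes then depend only on revealed blocks and independent noise, so Lemma 5.3 applies. With probability $1-o(1)$, all $2n+2$ blocks are regular and all readings are good. The recommended prize then has logit at least $A(\mu-\eta-0.7)/\eta\ge5kA$. By (5), $V_N^*\ge1-o(1)$.

### 5.4 Proof of Theorem 5.1 when no cover exists

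Fix a deterministic policy with budget $T$, and regard its recommendation as a final measurement. We show that this measurement succeeds with probability $o(1)$, uniformly over policies. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$. The *true outcome* at step $t$ is a success if $U_t\le\sigma(\text{logit})$.

**An ideal experiment.** We run the policy against the following revealing procedure.

- If the policy picks a test of rule R3, first reveal its coin.
- Call a test *open* if, for each of its locks, the block is revealed and the password fits it. All other tests, and all prizes, are *closed*.
- For an open test, reveal its target and return the true outcome. This outcome depends only on $U_t$ and revealed blocks.
- For a closed alternative, return a failure.

The procedure stops if $g^*$ is revealed. It reveals at most $2T+2$ blocks.

**The secret stays hidden.** A *chain* of length $i$ consists of coins

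$$\mathsf c[1,h_0,b_1],\ \mathsf c[2,h_1,b_2],\ \dots,\ \mathsf c[i,h_{i-1},b_i]$$

and passwords $h_1,\dots,h_i$, where each $h_{i'}$ fits the $i'$-th coin. We say that it *ends* at $h_i$. The chain of length $0$ ends at $h_0$.

Let $\mathcal E$ be the event that every stage is typical, every revealed block is regular, and the following hold whenever a new coin $g=\mathsf c[i,h,b]$ is revealed.

- (a) No password fits both $g$ and an earlier revealed coin.
- (b) For every earlier revealed coin $\mathsf c[i',h',b']$, the password $h'$ does not fit $g$.
- (c) If $i=n$ and earlier revealed coins form a chain of length $n-1$ that ends at $h$, with bits $b_1,\dots,b_{n-1}$, then no root of $P_{(b_1,\dots,b_{n-1},b)}$ in $\mathcal H$ fits $g$.

As long as (a) has held, a password fits at most one revealed coin. Working backwards from $h$, there is then at most one chain in (c). So (c) concerns at most $n$ passwords, all determined before $g$ is revealed. Up to the first violation, each reveal involves $O(T)$ events of the kinds in Lemma 5.3. Hence

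$$\mathbb P(\mathcal E^c)\le o(1)+O(T^2n^{-3k})=o(1).$$

Keys are revealed only as targets of open tests. By induction on time, whenever $\mathsf k[i,h,j,s]$ is revealed, some chain of revealed coins has length $i$, ends at $h$, and satisfies $s=\sum_{i'\le i}b_{i'}\varphi_{i'}(j)$.

Suppose that $\mathcal E$ holds and $g^*$ is revealed. By R4, some key $\mathsf k[n,j,j,\varphi_0(j)]$ has been revealed. So some chain of length $n$ ends at $j$ and has $P_b(j)=0$. Since $h_i$ fits the $i$-th coin and indexes the next one, (b) shows that the coins of this chain were revealed in order. The root $j$ fits the last coin, which contradicts (c). Thus $g^*$ is never revealed on $\mathcal E$.

**The real and ideal experiments agree.** Consider a closed alternative chosen at a typical stage, when all revealed blocks are regular and $g^*$ is unrevealed. Its logit involves at most two unrevealed blocks. By Lemma 5.3, except with conditional probability $4n^{-3k}$, these blocks are regular and any of them that is paired with a password $h$ satisfies $h^Tg<r/2$.

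For a closed test, some lock then has $h^Tg/r-\mu\le-0.04$. So (6) is at most

$$A\big(-4-0.04/\eta+\tfrac12+1\big)\le-4kA.$$

For a prize, (7) is at most $-20kA$. By (5), the true outcome is a success with probability at most $n^{-2k}+4n^{-3k}$.

Summing over the $T+1$ steps and adding $\mathbb P(\mathcal E^c)$, with probability $1-o(1)$ the event $\mathcal E$ holds and no closed alternative has a true success. The real and ideal experiments then coincide.

Finally, an open test with regular blocks has logit at most $-2A$, so it succeeds with probability at most $1/n$. The final measurement therefore succeeds with probability $o(1)$. This gives $V_T^*\le o(1)$ and completes the proof of Theorem 5.1. ∎

## 6 Conclusion

We asked how many experiments must be paid for replacing the optimal policy by a polynomial-time one, under logistic or probit beliefs with a Gaussian prior. A factor of $d$, times logarithms, suffices for any fixed relative accuracy. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no smaller power of $d$ suffices in the worst case.

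The constants and the powers of $L$ and $1/\varepsilon$ in Theorem 4.3 have not been optimized, and we make no claim about the practical performance of Algorithm 1. The hard instances have a nonzero prior mean and a budget $N$ that is small compared with $d$. We do not know whether the same lower bound holds for centered priors.

## Appendix A. Proof of Lemma 3.2

Condition on the internal randomness of the policy, and let $\mathcal D$ be the future data. By the chain rule, the expected sum of the gains is the mutual information $I(w;\mathcal D)$.

Put $w'=w+sZ$, where $Z\sim\mathcal N(0,\Sigma)$ is independent of $(w,\mathcal D)$ and $s^2=1/(TB^2)$. Then

$$I(w;\mathcal D)\le I(w;w')+I(w;\mathcal D\mid w').$$

By (F2), $w'$ has covariance at most $(1+s^2)\Sigma$. Gaussians maximize entropy for a given covariance, so the first term is at most $\frac d2\log(1+s^{-2})$.

The second term is at most $\mathbb E\,\mathrm{KL}(P_w\|P_{w'})$, where $P_w$ is the law of $\mathcal D$ given $w$. By (1), the divergence between outcomes with logits $u$ and $u'$ has second derivative at most $1$ in $u'$, and it has its minimum value $0$ at $u'=u$. It is therefore at most $(u-u')^2/2$. Since $Z$ is independent of the measured alternatives, the chain rule bounds the second term by

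$$\frac12\,\mathbb E\sum_t(sZ^Tx^t)^2\le\frac{Ts^2B^2}2=\frac12.\qquad∎$$

## Appendix B. Proof of Lemma 4.1

For each $x$, let $y_x$ be a most likely outcome under $\nu$. Put

$$p_x(w)=\sigma(-y_xw^Tx),\qquad q_x=\mathbb E_\nu p_x(w)\le\tfrac12.$$

Call $x$ *saturated* if $q_x\le\beta$.

**Step 1: unsaturated alternatives are known accurately.** Let $x$ be unsaturated, and put $\rho_x=\sqrt{\gamma/q_x}\le\alpha/(160L^2)$. We claim that

$$\nu\big(|p_x(w)/q_x-1|>40L\rho_x\big)\le e^{-L}. \tag{8}$$

We drop the subscript $x$ in this step. The gain $I_\nu(x)$ is the expected Kullback–Leibler divergence between Bernoulli laws with means $p(w)$ and $q$. This divergence is at least $(\sqrt p-\sqrt q)^2$. By Markov's inequality, with probability at least $3/4$ we have $|\sqrt{p/q}-1|\le2\rho$, and hence $|\log(p/q)|\le5\rho$.

Let $u=-y_xw^Tx$, $u_0=\sigma^{-1}(q)\le0$ and $\lambda=f'(u_0)$. Then $\log(p/q)=f(u)-f(u_0)$. By (1), $\lambda\ge1/2$, and

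$$\tfrac\lambda2|u-u_0|\le|f(u)-f(u_0)|\le\tfrac{3\lambda}2|u-u_0|\qquad\text{whenever }|u-u_0|\le\tfrac14. \tag{9}$$

Since $f$ is increasing and $10\rho/\lambda<1/4$, it follows that $|u-u_0|\le10\rho/\lambda$ with probability at least $3/4$.

The law of $u-u_0$ is log-concave. By (F1) with $t=2L$, except with probability $e^{-L}$ we have $|u-u_0|\le20L\rho/\lambda\le1/4$. Then (9) gives $|\log(p/q)|\le30L\rho\le3/16$. This implies $|p/q-1|\le40L\rho$ and proves (8).

**Step 2: a reference transcript.** Run the given policy on artificial outcomes generated independently of $w\sim\nu$. A saturated $x$ returns $y_x$. An unsaturated $x$ returns $-y_x$ with probability $q_x$ and $y_x$ otherwise.

Let $\tau$ be the resulting transcript and $a(\tau)$ its recommendation. Let $S(\tau)$ be the multiset of pairs $(x,y_x)$ from its saturated steps. Let $\Lambda(w,\tau)$ be the product, over its unsaturated steps, of the true probability of the outcome given $w$ divided by its artificial probability.

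The true probability of $\tau$ given $w$ equals its artificial probability times $\Lambda(w,\tau)\prod_{(x,y)\in S(\tau)}\sigma(y\,w^Tx)$. Transcripts that cannot be generated artificially contribute a nonnegative amount to the loss. Dropping them,

$$\mathbb E_\nu r\ge\mathbb E\Big[\ell(w,a(\tau))\,\Lambda\prod_{(x,y)\in S(\tau)}\sigma(y\,w^Tx)\Big]\ge e^{-\alpha}\Big(\mathbb E\,F_\nu\big(a(\tau),S(\tau)\big)-\mathbb P(\Lambda<e^{-\alpha})\Big). \tag{10}$$

**Step 3: the likelihood ratio is rarely small.** Call an unsaturated step *exceptional* if the event in (8) holds for its alternative. Since $\tau$ is independent of $w$, some step is exceptional with probability at most $Ne^{-L}$.

At an unsaturated step $t$ that is not exceptional, write its factor in $\Lambda$ as $1+Z_t$. Then $Z_t=p_x/q_x-1$ with probability $q_x$, and otherwise

$$Z_t=-\frac{q_x}{1-q_x}\Big(\frac{p_x}{q_x}-1\Big).$$

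Set $Z_t=0$ at all other steps, and let $\kappa=L/\alpha\ge1$. Given $w$ and the past,

$$\mathbb EZ_t=0,\qquad|Z_t|\le40L\rho_x\le\frac1{4\kappa},\qquad\mathbb EZ_t^2\le2q_x(40L\rho_x)^2=3200L^2\gamma.$$

Taylor's theorem gives $(1+z)^{-\kappa}\le1-\kappa z+4\kappa^2z^2$ for $|z|\le1/(4\kappa)$. Therefore

$$\mathbb E\prod_t(1+Z_t)^{-\kappa}\le\exp\big(12800\,N\kappa^2L^2\gamma\big)=e^{N\beta/2}\le2.$$

By Markov's inequality, $\prod_t(1+Z_t)<e^{-\alpha}$ with probability at most $2e^{-\kappa\alpha}=2e^{-L}$. This product equals $\Lambda$ when no step is exceptional, so

$$\mathbb P(\Lambda<e^{-\alpha})\le(N+2)e^{-L}.$$

By (10), the average of $F_\nu(a(\tau),S(\tau))$ is at most $e^\alpha\mathbb E_\nu r+(N+2)e^{-L}$. Some transcript therefore gives the required pair $(a,S)$. ∎

## Appendix C. Proof of Lemma 5.3

Condition on the independent randomness. Let $\Pi_t$ be the orthogonal projection onto the span of the columns of $Q$ that belong to the first $t$ revealed blocks. Each block is chosen from the past, so by induction the conditional law of $z$ at stage $t$ is $\mathcal N(\Pi_tz,I-\Pi_t)$.

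**Conditional covariance.** Let $Q_g$ consist of the columns of an unrevealed block $g$, and let $Q_t$ consist of the revealed columns. For a unit vector $v\in\mathbb R^r$, (2) gives

$$\mathrm{Var}(v^Tg\mid\text{stage }t)=\min_{v'}\|Q_gv+Q_tv'\|_2^2\in[1-\rho,1+\rho]. \tag{11}$$

The columns of $Q$ have unit norm. So every unrevealed column $q$ satisfies $\|\Pi_tq\|_2^2\le\rho$.

**Conditional mean.** Fix a column $q$, and stop the process $q^T\Pi_tz$ just before the block of $q$ is revealed. Its increments are conditionally centered Gaussian, with variances $\|\Pi_{t+1}q\|_2^2-\|\Pi_tq\|_2^2$. These variances are determined at stage $t$ and sum to at most $\rho$.

By the maximal inequality for the exponential martingale, the process ever exceeds $r^{-1/2}$ in absolute value with probability at most

$$2\exp\Big(-\frac1{2r\rho}\Big)=2e^{-r^2/2}.$$

A union bound over the $D\le2^{4r}$ columns shows that all stages are typical with probability $1-o(1)$.

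**The three events.** At a typical stage, $g$ has the conditional law of $\bar g+\Gamma^{1/2}G$. Here $G\sim\mathcal N(0,I_r)$, $\|\bar g\|_2\le1$, and $\|\Gamma-I\|\le\rho$ by (11). For a 1-Lipschitz function $\psi$, the conditional mean of $\psi(g)$ differs from $\mathbb E\psi(G)$ by at most $1+\rho\sqrt r\le2$. By (F4),

$$\mathbb P\big(|\psi(g)-\mathbb E\psi(G)|>s+2\mid\text{past}\big)\le2e^{-s^2/4}.$$

We apply this to each event.

1. Take $\psi(g)=\|g\|_1/\sqrt r$, whose Gaussian mean is $\sqrt{2r/\pi}$, and $\psi(g)=\|g\|_2$, whose Gaussian mean is at most $\sqrt r$.
2. Take $\psi(g)=h^Tg/\sqrt r$, whose Gaussian mean is $0$.
3. If a password fits both $g$ and $g'$, then $\|g+g'\|_2\ge1.5\sqrt r$. Take $\psi(g)=\|g+g'\|_2$, whose Gaussian mean is at most $\sqrt{2.05\,r}<1.44\sqrt r$.

Each event requires a deviation of at least $\eta\sqrt r/4$. For large $n$, each therefore has conditional probability at most $4e^{-\eta^2r/100}$. This is at most $n^{-3k}$ when $C_1=400k/\eta^2$. ∎
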